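# The Restart Complexity of the Relaxed Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $N$ steps, the relaxed proximal point algorithm (PPA) for monotone variational inequalities has a residual of order $N^{-1/2}$ in the worst case. We determine how much this rate can be improved by a given number of restarts. With $j$ runs and $N\ge 2^{2^j}$ steps in total, restarting from suitable averages gives a last-iterate residual $O(N^{-1+2^{-j}})$. This bound requires a solvable problem, solvable subproblems, and a relaxation factor in $(0,2)$. It allows semidefinite proximal matrices and hence covers the alternating direction method of multipliers. For the identity proximal matrix and $N\ge 2^{2^{j+4}}$, we prove a matching lower bound over Lipschitz monotone mappings. It holds for every adaptive or randomized choice of the restart points, the relaxation factors in $[0,2]$, and the output. The constants in both bounds are independent of $j$. In this model, $\log_2\log_2N+O(1)$ restarts are therefore necessary and sufficient for a worst-case residual $O(1/N)$.

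## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. The variational inequality $\mathrm{VI}(\Omega,F)$ asks for $w^*\in\Omega$ with
$$
(w-w^*)^TF(w^*)\ge0,\qquad\forall w\in\Omega. \tag{1}
$$
We suppose throughout that its solution set $\Omega^*$ is nonempty.

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2]. Its relaxed version [3] reads
$$
\widetilde w^k\in\Omega,\quad (w-\widetilde w^k)^T\big[F(\widetilde w^k)+G(\widetilde w^k-w^k)\big]\ge0,\quad\forall w\in\Omega, \tag{2a}
$$
$$
w^{k+1}=w^k-\gamma(w^k-\widetilde w^k), \tag{2b}
$$
where $\gamma\in(0,2)$ and $G$ is symmetric positive semidefinite. Singular matrices $G$ are of interest because the alternating direction method of multipliers (ADMM) for
$$
\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}, \tag{3}
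$$
with smooth convex $\theta_1,\theta_2$ and closed convex $\mathcal X,\mathcal Y$, is an instance of (2) after a cyclic reordering of its updates; see [4] and [5, Lemma 2].

Following the analysis of ADMM by He and Yuan [6], Li and You [5] proved two estimates for (2). With $\widetilde w_t$ the mean of $\widetilde w^0,\dots,\widetilde w^t$, they are
$$
(\widetilde w_t-w)^TF(w)\le\frac{\|w^0-w\|_G^2}{2\gamma(t+1)}\quad(w\in\Omega),\qquad
\|w^t-\widetilde w^t\|_G^2\le\frac{\|w^0-w^*\|_G^2}{\gamma(2-\gamma)(t+1)}. \tag{4}
$$
The second estimate concerns the *square* of the residual $\|w^t-\widetilde w^t\|_G$. The residual itself is only $O(t^{-1/2})$, and this order is tight [7]. Chen et al. [8] recently showed that the ergodic average of ADMM does not have a better worst-case residual either.

An $O(1/N)$ residual after $N$ steps is obtained by adding an anchoring or momentum term to every step [9–11]. In high dimension, no deterministic method improves on this order [12]. Restarting from an average modifies the algorithm far less often, and it yields linear convergence under a sharpness condition [13]. Such restarts combine the two estimates in (4), which raises the question of what a given number of them can achieve on a general monotone problem.

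We answer this question up to constants. Call an uninterrupted execution of (2) a *run*, and let $R$ be the initial distance to a solution. We prove the following.

* For $N\ge2^{2^j}$, an explicit method with $j$ runs and at most $N$ steps in total has last-iterate residual $O(RN^{-1+2^{-j}})$. The constant depends only on $\gamma$, and the subproblems (2a) need only be solvable (Theorem 8).
* For $G=I$, $\Omega=\mathbb R^n$, and $N\ge2^{2^{j+4}}$, no method with $j$ runs has a better worst-case order. This remains true if it restarts at arbitrary points, varies $\gamma$ in $[0,2]$, uses randomness, and returns an arbitrary point. The hard problems have dimension $2(j+1)^2(j+2)$, independent of $N$ (Theorem 13).

Thus the optimal exponents for $0,1,2,3,\dots$ restarts are $\frac12,\frac34,\frac78,\frac{15}{16},\dots$, and the order $1/N$ takes $\log_2\log_2N+O(1)$ restarts (Theorem 14).

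Several ingredients have predecessors. The quantity by which we select an average is the error term of the transportation formula [14], used for ergodic bounds by Monteiro and Svaiter [15]. That averaging nearly commutes with a nonexpansive map late in an orbit is a classical theme of nonlinear ergodic theory [16]. Our hard problems are nonlinear chains with switches, in the spirit of [17]; the additional task here is to prevent an entire run, rather than a single query, from advancing by more than one link. Doubly exponential schedules also appear in batched bandit problems [18].

## 2. Preliminaries

This section collects the basic inequality for (2) and defines the class of methods covered by the lower bound.

Write $\langle a,b\rangle_G=a^TGb$ and $\|a\|_G=\langle a,a\rangle_G^{1/2}$. We assume that (2a) is solvable for every $w^k\in\mathbb R^n$. For $w\in\mathbb R^n$, let $\widetilde w$ be a solution of (2a) with $w^k=w$, and put
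$$
r(w)=w-\widetilde w,\qquad w^+=w-\gamma r(w),\qquad \Delta(w,v)=\langle\widetilde w-\widetilde v,\ r(w)-r(v)\rangle_G .
$$

**Lemma 1.** *For all $w,v\in\mathbb R^n$, one has $\Delta(w,v)\ge0$ and*
$$
\|w^+-v^+\|_G^2=\|w-v\|_G^2-2\gamma\Delta(w,v)-\gamma(2-\gamma)\|r(w)-r(v)\|_G^2. \tag{5}
$$

*Proof.* Test the subproblem at $w$ with $\widetilde v$ and the subproblem at $v$ with $\widetilde w$. Adding gives $\Delta(w,v)\ge(\widetilde w-\widetilde v)^T(F(\widetilde w)-F(\widetilde v))\ge0$. To get (5), expand its left-hand side and use $\langle w-v,r(w)-r(v)\rangle_G=\Delta(w,v)+\|r(w)-r(v)\|_G^2$. □

If $\|w-v\|_G=0$, then (5) gives $\|r(w)-r(v)\|_G=0$. Hence none of the $G$-products below depends on which solution of (2a) is chosen. Along a run we write $r^k=r(w^k)$. Applying (5) with $v=w^*\in\Omega^*$, and then to two consecutive iterates, recovers two facts from [5]:
$$
\|w^{k+1}-w^*\|_G\le\|w^k-w^*\|_G,\qquad \|r^{k+1}\|_G\le\|r^k\|_G. \tag{6}
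$$

The residual controls the usual accuracy measures. Let $N_\Omega$ denote the normal cone. By (2a), $Gr(w)\in F(\widetilde w)+N_\Omega(\widetilde w)$, and so
$$
\operatorname{dist}\big(0,F(\widetilde w)+N_\Omega(\widetilde w)\big)\le\|G\|^{1/2}\|r(w)\|_G,\qquad
\sup_{v\in\Omega,\ \|v-\widetilde w\|_G\le1}(\widetilde w-v)^TF(v)\le\|r(w)\|_G. \tag{7}
$$
For problem (3), the first quantity is the Karush–Kuhn–Tucker (KKT) residual. The second is the criterion used for the ergodic rate in [5].

For the lower bound, we take $\Omega=\mathbb R^n$, $G=I$, and $F$ continuous. By Minty's theorem [19], the equation $\widetilde w+F(\widetilde w)=w$ then has exactly one solution for each $w$.

**Definition 2.** A *scheme with $j$ runs* has access to $F$ only through at most $j$ successive runs of (2). The starting point of each run, the factor $\gamma_k\in[0,2]$ of each step, the decision to end a run, and the final output $y\in\mathbb R^n$ may be arbitrary measurable functions of a random seed and of all pairs $(w^k,\widetilde w^k)$ computed so far. The *error* of the scheme is $\|r(y)\|$.

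Any update other than (2b), such as an anchoring, inertial, or extrapolation step, simply begins a new run.

## 3. The Effect of a Restart on the Relaxed Proximal Point Algorithm

In this section, we show that a restart converts slow motion on a long time scale into slow motion on a much shorter one. For the analysis, each run is regarded as continued indefinitely. Given $z\in\mathbb R^n$ and an integer $\ell\ge1$, let $\{w^k\}$ be the run with $w^0=z$ and define
$$
V_\ell(z)=\frac1\ell\max_{0\le s\le\ell}\|w^s-w^0\|_G .
$$
By (6),
$$
V_\ell(z)\le\frac{2\|z-w^*\|_G}{\ell},\qquad\forall w^*\in\Omega^*. \tag{8}
$$

We begin by comparing a run with its own time shifts.

**Lemma 3.** *Let $\{w^k\}$ be the run from $z$, let $V=V_\ell(z)$, and let $0\le s\le\ell$. Then $\|w^{k+s}-w^k\|_G\le\ell V$ for all $k$, and*
$$
\sum_{k=0}^\infty\Big[2\gamma\Delta(w^k,w^{k+s})+\gamma(2-\gamma)\|r^k-r^{k+s}\|_G^2\Big]\le\ell^2V^2. \tag{9}
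$$

*Proof.* By (5), the $k$th term of the series is nonnegative and equals $\|w^{k+s}-w^k\|_G^2-\|w^{k+s+1}-w^{k+1}\|_G^2$. Both assertions follow by telescoping. □

The next lemma is a nonergodic estimate in which $V_\ell$ replaces the distance to a solution. Put
$$
\kappa=\max\Big\{\frac1\gamma,\ \frac1{\sqrt{\gamma(2-\gamma)}}\Big\}.
$$

**Lemma 4.** *For the run from $z$ and all integers $t,\ell\ge1$,*
$$
\|r^{t-1}\|_G\le\kappa\Big(1+\frac{\ell}{\sqrt t}\Big)V_\ell(z). \tag{10}
$$

*Proof.* From (2b),
$$
r^k=\frac{w^k-w^{k+\ell}}{\gamma\ell}+\frac1\ell\sum_{s=0}^{\ell-1}(r^k-r^{k+s}).
$$
The first term has seminorm at most $V_\ell(z)/\gamma$. By (9) and the Cauchy–Schwarz inequality, each $s<\ell$ satisfies
$$
\frac1t\sum_{k=0}^{t-1}\|r^k-r^{k+s}\|_G\le\frac{\ell V_\ell(z)}{\sqrt{\gamma(2-\gamma)t}}.
$$
Therefore the mean of $\|r^0\|_G,\dots,\|r^{t-1}\|_G$ is at most the right-hand side of (10). By (6), the last of these numbers is the smallest. □

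A *block* $\mathcal B$ of length $\ell$ is a set of $\ell$ consecutive indices of a run. Denote by $\overline w$ and $\overline r$ the means of $w^k$ and $r^k$ over $\mathcal B$. The *defect* of the block is
$$
\varepsilon=\frac1\ell\sum_{k\in\mathcal B}\langle\widetilde w^k,r^k\rangle_G-\langle\overline w-\overline r,\overline r\rangle_G
=\frac1{\ell^2}\sum_{\substack{k,k'\in\mathcal B\\ k<k'}}\Delta(w^k,w^{k'})\ \ge0. \tag{11}
$$
The equality is the usual pairwise formula for a covariance. The first expression shows that $\varepsilon$ can be computed from running sums.

**Lemma 5.** *For every block and every integer $\ell'\ge1$,*
$$
V_{\ell'}(\overline w)\le\gamma\|\overline r\|_G+\sqrt{2\gamma\varepsilon/\ell'}. \tag{12}
$$

*Proof.* Fix $v\in\mathbb R^n$, and set $e=v-\overline w$ and $g=r(v)-\overline r$. The mean of the points $\widetilde w^k$ over the block is $\overline w-\overline r$, and $\widetilde v-(\overline w-\overline r)=e-g$. Hence
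$$
0\le\frac1\ell\sum_{k\in\mathcal B}\Delta(v,w^k)=\langle e-g,g\rangle_G+\varepsilon .
$$
It follows that
$$
\|e-\gamma g\|_G^2\le\|e\|_G^2+2\gamma\varepsilon-\gamma(2-\gamma)\|g\|_G^2\le\|e\|_G^2+2\gamma\varepsilon.
$$
Since $v^+-\overline w=e-\gamma g-\gamma\overline r$, we obtain
$$
\|v^+-\overline w\|_G\le\sqrt{\|v-\overline w\|_G^2+2\gamma\varepsilon}+\gamma\|\overline r\|_G .
$$
Let $\{v^s\}$ be the run from $\overline w$. Using $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$, induction gives
$$
\|v^s-\overline w\|_G\le\sqrt{2\gamma\varepsilon s}+s\gamma\|\overline r\|_G.
$$
Take the maximum over $s\le\ell'$ and divide by $\ell'$. □

We now apply this lemma to the best block of a long run.

**Theorem 6.** *Let $\ell$ divide $t$. Split the indices $0,\dots,t-1$ of the run from $z$ into $t/\ell$ blocks of length $\ell$, and let $\overline w$ be the mean over a block of least defect. Then, for every integer $\ell'\ge1$,*
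$$
V_{\ell'}(\overline w)\le\Big(1+\frac{\ell}{\sqrt{t\ell'}}\Big)V_\ell(z). \tag{13}
$$

*Proof.* Let $V=V_\ell(z)$. For a block starting at $k$, Lemma 3 gives $\gamma\|\overline r\|_G=\|w^k-w^{k+\ell}\|_G/\ell\le V$. By (11) and (9), the sum of the defects of all blocks is at most
$$
\frac1{\ell^2}\sum_{s=1}^{\ell-1}\sum_{k=0}^\infty\Delta(w^k,w^{k+s})\le\frac{\ell V^2}{2\gamma}.
$$
The least defect is therefore at most $\ell^2V^2/(2\gamma t)$. Substituting both estimates into (12) proves (13). □

Thus the time scale can be reduced from $\ell$ to about $\ell^2/t$ at the cost of a constant factor. In other words, each restart squares the ratio $\ell/t$.

## 4. Nonergodic Worst-Case $O(N^{-1+2^{-j}})$ Convergence Rate

In this section, we iterate Theorem 6. Let $z^1$ be the initial point and $R=\inf\{\|z^1-w^*\|_G\mid w^*\in\Omega^*\}$. For a single restart, no block selection is needed.

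**Theorem 7.** *Perform $t$ steps of (2) from $z^1$, restart at the mean of $w^0,\dots,w^{t-1}$, and perform $t$ further steps. The last residual is at most $12\kappa R\,t^{-3/4}$.*

*Proof.* Apply (8) and Theorem 6 with $\ell=t$ and $\ell'=\lceil\sqrt t\rceil\le2\sqrt t$. They give $V_{\ell'}(\overline w)\le(2R/t)(1+t^{1/4})\le4Rt^{-3/4}$. Lemma 4 contributes a factor of at most $3\kappa$. □

For general $j\ge1$ and $N\ge2^{2^j}$, put $\nu=\lfloor\log_2N\rfloor$ and $f=\lceil\nu2^{-j}\rceil$. Define
$$
t_i=2^{\nu-i}\quad(1\le i\le j),\qquad
e_i=\nu-3i-1-2^{i-1}f,\quad \ell_i=2^{\max\{0,e_i\}}\quad(1\le i\le j+1).
$$
Then $\ell_i$ divides $t_i$ for $i\le j$, and $\ell_{j+1}=1$. Moreover, $t_1+\dots+t_j<N$.

**Algorithm A.**

1. For $i=1,\dots,j-1$, perform $t_i$ steps of (2) from $z^i$ and split them into blocks of length $\ell_i$. Let $z^{i+1}$ be the mean $\overline w$ over a block of least defect.
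2. Perform $t_j$ steps of (2) from $z^j$. Return the last computed pair $(y,\widetilde y)=(w^{t_j-1},\widetilde w^{t_j-1})$.

**Theorem 8.** *Let $\gamma\in(0,2)$, let $G$ be symmetric positive semidefinite, and let (2a) be solvable at every point. If $N\ge2^{2^j}$, then Algorithm A uses $j$ runs and fewer than $N$ steps, and*
$$
\|y-\widetilde y\|_G\le640\,\kappa R\,N^{-1+2^{-j}}. \tag{14}
$$

*Proof.* Set $\eta_i=\ell_i/\sqrt{t_i\ell_{i+1}}$ for $1\le i\le j$. If $e_i\ge0$, then
$$
\eta_i^2\le2^{2e_i-(\nu-i)-e_{i+1}}=2^{2-2i}.
$$
If $e_i<0$, then $\eta_i^2\le2^{i-\nu}\le2^{2-2i}$, because $3i\le2^i+2\le\nu+2$. In both cases $\eta_i\le2^{1-i}$.

Apply Theorem 6 to the first $j-1$ runs and Lemma 4 to the last one. Since $\ell_{j+1}=1$, the result together with (8) is
$$
\|y-\widetilde y\|_G\le\kappa V_{\ell_1}(z^1)\prod_{i=1}^j(1+\eta_i)\le\frac{2\kappa R}{\ell_1}\prod_{i=0}^\infty(1+2^{-i}).
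$$
The product is at most $2\cdot\frac32\cdot\frac54\cdot e^{1/4}<5$. Finally,
$$
\ell_1\ge2^{\nu-4-f}\ge2^{-5}(2^\nu)^{1-2^{-j}}\ge2^{-6}N^{1-2^{-j}},
$$
and (14) follows. □

In view of (7), the same order holds for the gap at $\widetilde y$, and for the KKT residual when (2) is ADMM.

The proof of Theorem 6 actually bounds the mean defect. By Jensen's inequality, (14) therefore also holds in expectation when each block is chosen independently and uniformly at random. In that variant no defect has to be computed.

## 5. A Family of Hard Variational Inequalities

This section constructs the problems used in the lower bound, with $\Omega=\mathbb R^n$ and $G=I$. They must be nonlinear. Indeed, if $F$ is affine, then so is $r$, and the mean of a single run has residual $\|w^0-w^t\|/(\gamma t)\le2R/(\gamma t)$.

The variable will consist of $j+1$ components, each rotating about a hidden center. A component is driven around its center only when all earlier components are close to theirs. Keeping these switches monotone requires some damping, and we choose the scales so that this damping is too weak to matter within $N$ steps.

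### 5.1. Scales

Fix $j,N\ge1$ and a real number $q$ such that
$$
q\ge2^{16},\qquad Q:=q^{2^j}\ge2^{15}N. \tag{15}
$$
Put $J=j+1$ and $d=J(J+1)$. For $1\le m\le J$, define
$$
a_m=q^{1-2^{m-1}},\qquad\rho=a_J=\frac qQ,\qquad\omega_m=\frac\rho{a_m},\qquad
\tau_m=100\sum_{l=m+1}^J16^{l-m}\frac{a_l}{a_m}.
$$
Thus $\tau_J=0$. For $m\le j$, we have $a_{m+1}/a_m=\omega_m/\omega_{m+1}\le1/q$ and $\omega_ma_{m+1}/a_m=1/Q$. Summing geometric series gives $\tau_m\le2000\,a_{m+1}/a_m$. Consequently, for $m,l\le j$,
$$
\tau_m\le\frac1{32},\qquad\omega_m\tau_m\le\frac{2000}Q,\qquad\omega_l^2\le\frac1Q\le2^{-32},\qquad
\sum_{m=1}^l16^{l+1-m}\omega_m^2\le25\,\omega_l^2. \tag{16}
$$

### 5.2. The mapping

Identify $\mathbb R^n$, where $n=2dJ$, with $(\mathbb C^d)^J$. We use the real inner product $\langle u,v\rangle=\operatorname{Re}(u^*v)$ on $\mathbb C^d$ and denote its norm by $|\cdot|$. Multiplication by the imaginary unit $\mathrm i$ is then a skew-symmetric isometry. We write points as
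$$
w=(w_1,\dots,w_J)=(a_1u_1,\dots,a_Ju_J).
$$

An instance is specified by indices $I_1,\dots,I_J\in\{1,\dots,d\}$. The *center* $c_m\in\mathbb C^d$ is three times the $I_m$th coordinate vector. With $s_+=\max\{s,0\}$, set
$$
\xi_m(w)=(|u_m-c_m|-1)_+,\qquad\sigma_l(w)=\Big(\sum_{m<l}16^{l-m}\xi_m(w)^2\Big)^{1/2}.
$$
The functions $\sigma_l$ are convex and satisfy
$$
\sigma_1=0,\qquad\sigma_{l+1}=4\sqrt{\sigma_l^2+\xi_l^2}. \tag{17}
$$

We need four auxiliary functions, each with a Lipschitz derivative.

**(a)** Let $\chi(s)$ equal $1$ for $s\le1$, $1-2(s-1)^2$ on $[1,\frac32]$, $2(2-s)^2$ on $[\frac32,2]$, and $0$ for $s\ge2$. Then $|\chi'|\le2$, and $|\chi''|\le4$ almost everywhere.

**(b)** Let $\psi(u)=4(|u|-5)_+^2$. It is convex, with $\nabla\psi(u)=8(1-5/|u|)_+u$. Its Hessian is at least $4I$ for $|u|\ge10$.

**(c)** Let $H(0)=0$ and $H'(s)=\min\{1,(11-|s|)_+\}$. Put $b_m=-(\mathrm i+\tau_m)c_m$, so that $3\le|b_m|\le4$, and define
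$$
h_m(u)=|b_m|\,H\big(\langle b_m,u\rangle/|b_m|\big).
$$
Then $|h_m|\le44$ and $|\nabla h_m|\le4$. The gradient $\nabla h_m$ is $4$-Lipschitz and equals $b_m$ for $|u|\le10$.

**(d)** Let $g(0)=0$ and $g'(s)=\min\{s,2(s-1)_+\}$ for $s\ge0$, and put $\Psi_m(u)=\langle c_m,u\rangle+g(|u-c_m|)$. This function is convex, and $\nabla\Psi_m(u)-c_m$ is a multiple of $u-c_m$ by a factor in $[0,1]$. Moreover,
$$
\Psi_m(u)=\langle c_m,u\rangle+(|u-c_m|-1)_+^2\ \text{ if }|u-c_m|\le2,\qquad
\nabla\Psi_m(u)=u\ \text{ if }|u-c_m|\ge2. \tag{18}
$$

For $1\le l\le J$, let
$$
\Phi_l(w)=\rho a_l\Big[\chi(\sigma_l)h_l(u_l)+\psi(u_l)-100\sum_{m<l}16^{l-m}\Psi_m(u_m)\Big].
$$
We define $F=(F_1,\dots,F_J)$ by
$$
F_m(w)=\mathrm i\,\omega_mw_m+\nabla_{w_m}\Phi_m(w)-\sum_{l>m}\nabla_{w_m}\Phi_l(w). \tag{19}
$$
Carrying out the differentiation, we get
$$
\frac{F_m(w)}\rho=\mathrm iu_m+\chi(\sigma_m)\nabla h_m(u_m)+\nabla\psi(u_m)+\tau_m\nabla\Psi_m(u_m)-E_m, \tag{20}
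$$
where
$$
E_m=\sum_{l>m}\frac{a_l}{a_m}\,h_l(u_l)\,\nabla_{u_m}\big[\chi(\sigma_l)\big].
$$
As $\sigma_l$ is $4^{l-m}$-Lipschitz in $u_m$, we have
$$
|E_m|\le88\sum_{l>m}4^{l-m}\frac{a_l}{a_m}\le\tau_m\le\frac1{32}. \tag{21}
$$

**Lemma 9.** *The mapping $F$ is monotone and Lipschitz continuous, and it has a zero of norm at most $4$.*

*Proof.* We first show that $\Phi_l$ is convex in $w_l$ and concave in $(w_1,\dots,w_{l-1})$.

For convexity, consider $\theta h_l+\psi$ with $\theta\in[0,1]$. Its Hessian is positive semidefinite almost everywhere: $h_l$ is affine on $|u|<10$, and elsewhere $\nabla^2\psi\succeq4I$ and $\nabla^2h_l\succeq-4I$. Since its gradient is Lipschitz, it is convex.

For concavity, fix $\eta=h_l(u_l)\in[-44,44]$. We must show that
$$
\Theta=100\sum_{m<l}16^{l-m}\Psi_m(u_m)-\eta\chi(\sigma_l)
$$
is convex. On the open set where $\sigma_l>2$, the last term vanishes, so $\Theta$ is locally convex there. On the open set where $|u_m-c_m|<2$ for all $m<l$, formula (18) shows that $\Theta$ is an affine function plus $\varphi(\sigma_l)$, with $\varphi(s)=100s^2-\eta\chi(s)$. Here $\varphi'(0)=0$ and $\varphi''\ge200-176>0$ almost everywhere. Thus $\varphi$ is convex and nondecreasing on $[0,\infty)$, and $\varphi(\sigma_l)$ is convex. The two open sets cover the space, because $\sigma_l\le2$ forces $\xi_m\le\frac12$ for $m<l$. Hence $\Theta$ is locally convex everywhere, and so convex.

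If a differentiable function $\Phi(x,y)$ is concave in $x$ and convex in $y$, then $(-\nabla_x\Phi,\nabla_y\Phi)$ is monotone [20]. By (19), $F$ is a sum of $J$ such mappings and a skew-symmetric linear one. It is therefore monotone.

The function $\sigma_l^2$ has a Lipschitz gradient, and $\chi(\sigma_l)$ is locally constant outside the set $1\le\sigma_l\le2$, which is bounded in $(u_1,\dots,u_{l-1})$. So $\chi(\sigma_l)$ has a bounded Lipschitz gradient. Together with (a)–(d) and (20), this gives the Lipschitz continuity of $F$.

At the point with $u_m=c_m$ for all $m$, every $\sigma_l$ vanishes and (20) equals $\mathrm ic_m+b_m+\tau_mc_m=0$. This point has norm $3(\sum_m a_m^2)^{1/2}\le4$. □

Next, we show that a small residual is impossible unless the last component is near its center.

**Lemma 10.** *If the last scaled component of $y$ satisfies $|u_J-c_J|>2$, then $\|r(y)\|\ge\rho/2$.*

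*Proof.* Suppose that $\|r(y)\|<\rho/2=a_J/2$. Then the last scaled component of $\widetilde y$ is at distance more than $\frac32$ from $c_J$, and so $\xi_J(\widetilde y)>0$. Let $m$ be the first index with $\xi_m(\widetilde y)>0$. Evaluate (20) at $\widetilde y$, where $\sigma_m=0$ and $|u_m-c_m|>1$.

If $|u_m|\le5$, then
$$
F_m/\rho+E_m=\mathrm i(u_m-c_m)+\tau_m\big(\nabla\Psi_m(u_m)-c_m\big).
$$
The two terms on the right are orthogonal by (d), so their sum has norm greater than $1$.

If $|u_m|>5$, then $|u_m-c_m|>2$, and (18) gives
$$
F_m/\rho+E_m=(\mathrm i+\lambda)u_m+\nabla h_m(u_m)
$$
for some real $\lambda$. This has norm greater than $5-4=1$.

In both cases (21) yields $\|r(y)\|=\|F(\widetilde y)\|\ge31\rho/32$, a contradiction. □

### 5.3. A run reveals at most one new center

For $1\le l\le j$, define $F^{(l)}$ by the same construction, after replacing $h_m$ by $0$ and $\Psi_m(u)$ by $|u|^2/2$ for every $m>l$. This leaves $\Phi_1,\dots,\Phi_l$ unchanged, and the remaining functions $\Phi_m$ are clearly still concave-convex. So $F^{(l)}$ is continuous and monotone, and it depends only on $I_1,\dots,I_l$.

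For $m\le l$, the component $F_m^{(l)}$ is given by (20), with the sum defining $E_m$ restricted to indices at most $l$. The bound (21) still holds. For $m>l$,
$$
F^{(l)}_m(w)=\rho\big[\mathrm iu_m+\nabla\psi(u_m)+\tau_mu_m\big]. \tag{22}
$$
It follows from (17), (18), and (a) that
$$
F^{(l)}(w)=F(w)\quad\text{whenever }\sigma_{l+1}(w)\ge2\text{ and }|u_m-c_m|\ge2\text{ for all }m>l. \tag{23}
$$

The key estimate says that $\sigma_{l+1}$ cannot become small quickly.

**Lemma 11.** *Let $1\le l\le j$ and $\sigma=\sigma_{l+1}$. For one step $w\mapsto\widetilde w\mapsto w^+$ of (2) applied to $F^{(l)}$, with any $\gamma\in[0,2]$,*
$$
\min\{\sigma(\widetilde w),\sigma(w^+)\}\ge\min\{\sigma(w),3\}-\frac1N. \tag{24}
$$

*Proof.* We have
$$
w=\widetilde w+F^{(l)}(\widetilde w),\qquad w^+=\widetilde w+\theta F^{(l)}(\widetilde w),\qquad\theta=1-\gamma\in[-1,1].
$$
In this proof $m\le l$, and $u_m$, $\xi_m$, and $z_m:=u_m-c_m$ refer to $\widetilde w$ unless another argument is shown.

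*Case 1: $\sigma(\widetilde w)\le4$.* By (17), $\sigma_m(\widetilde w)\le1$ and $\xi_m\le1$ for all $m\le l$. Hence $\chi(\sigma_m)=1$, $E_m=0$, $|z_m|\le2$, and $|u_m|\le5$. Formula (20) reduces to
$$
\frac{F_m^{(l)}(\widetilde w)}{a_m}=\mathrm i\,\omega_mz_m+p_m,\qquad|p_m|=2\omega_m\tau_m\xi_m\le\delta\xi_m,\qquad\delta:=\frac{4000}Q,
$$
where $p_m=\omega_m\tau_m(\nabla\Psi_m(u_m)-c_m)$ and we used (16) and (18). Since $\mathrm iz_m$ is orthogonal to $z_m$,
$$
|z_m(w)|\le|z_m|\sqrt{1+\omega_m^2}+\delta\xi_m\le|z_m|+\omega_m^2+\delta\xi_m,\qquad|z_m(w^+)|\ge|z_m|-\delta\xi_m .
$$
Thus $\xi_m(w)\le(1+\delta)\xi_m+\omega_m^2$ and $\xi_m(w^+)\ge(1-\delta)\xi_m$. Minkowski's inequality, (16), and $\sigma(\widetilde w)\le4$ now give
$$
\sigma(w)\le\sigma(\widetilde w)+4\delta+\frac5Q,\qquad\sigma(w^+)\ge\sigma(\widetilde w)-4\delta.
$$
By (15), $8\delta+5/Q=32005/Q\le1/N$. This proves (24).

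*Case 2: $\sigma(\widetilde w)>4$.* It suffices to show that $\sigma(w^+)\ge3$. We have $|\nabla\Psi_m(u)|\le|u|+6$ and $|u_m|\le\xi_m+4$. Hence (20) and (21) give
$$
\frac{|F_m^{(l)}(\widetilde w)|}\rho\le|u_m|+4+8|u_m|+\frac{|u_m|+7}{32}\le10\xi_m+45 .
$$
Therefore $|\xi_m(w^+)-\xi_m|\le\omega_m(10\xi_m+45)$. By Minkowski's inequality and (16),
$$
\sigma(w^+)\ge(1-10\omega_l)\,\sigma(\widetilde w)-225\,\omega_l\ge4-265\cdot2^{-16}>3.\qquad\square
$$

Say that $c_m$ is *hidden from* $w$ if $|\zeta u_m-c_m|>2$ for every $\zeta\in\mathbb C$.

**Lemma 12.** *Let $1\le l\le j$, and suppose that $c_l,\dots,c_J$ are hidden from $w^0$. Consider a run for $F^{(l)}$ from $w^0$ with at most $N$ steps and arbitrary factors $\gamma_k\in[0,2]$. Then it is also the run for $F$ with the same starting point and factors.*

*Proof.* Since $c_l$ is hidden, $\xi_l(w^0)>1$, and thus $\sigma_{l+1}(w^0)>4$. Lemma 11 and induction give
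$$
\min\{\sigma_{l+1}(\widetilde w^k),\sigma_{l+1}(w^{k+1})\}\ge3-\frac{k+1}N\ge2,\qquad0\le k<N.
$$

Now let $m>l$. By (22), $w_m^k=\zeta\widetilde w_m^k$ for a complex number $\zeta$ with imaginary part $\omega_m\ne0$. Together with (2b), this shows that every $w_m^k$ and every $\widetilde w_m^k$ is a complex multiple of $w_m^0$. As $c_m$ is hidden from $w^0$, we get $|u_m-c_m|>2$ at each $\widetilde w^k$.

Hence (23) applies, and $\widetilde w^k+F(\widetilde w^k)=w^k$. The assertion follows from the uniqueness of the solution of this equation. □

## 6. Optimality of the Convergence Rate

With Lemmas 10 and 12, we can bound the error of every scheme from below. We even allow each run to have $N$ steps.

**Theorem 13.** *Let $j\ge1$, $N\ge2^{2^{j+4}}$, $R>0$, and $n=2(j+1)^2(j+2)$. For every scheme on $\mathbb R^n$ with $j$ runs of at most $N$ steps each, there is a Lipschitz continuous monotone mapping $F$, with a zero of norm at most $R$, for which the output satisfies*
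$$
\|y-\widetilde y\|\ge2^{-18}R\,N^{-1+2^{-j}} \tag{25}
$$
*with probability at least $\frac12$.*

*Proof.* The substitution $F\mapsto\lambda F(\cdot/\lambda)$ scales zeros, runs, and residuals by $\lambda$, so we may assume that $R=4$. Take $q=(2^{15}N)^{2^{-j}}$. Then (15) holds, and
$$
\rho=(2^{15}N)^{-1+2^{-j}}\ge2^{-15}N^{-1+2^{-j}}.
$$
Draw $I_1,\dots,I_J$ uniformly, independently of one another and of the seed of the scheme.

For a fixed point $w$, at most one of the $d$ possible centers $c_m$ fails to be hidden from $w$. This is clear if $u_m=0$. Otherwise, the squared distance from $c_m$ to the complex line through $u_m$ is
$$
9\Big(1-\frac{|(u_m)_{I_m}|^2}{|u_m|^2}\Big).
$$
It is at most $4$ only if coordinate $I_m$ carries at least $\frac59$ of $|u_m|^2$, and at most one coordinate can do so.

Consider an auxiliary execution of the scheme in which the $l$th run is answered with $F^{(l)}$ in place of $F$. If the scheme is undefined on some history, let it stop and return $0$. We add empty runs so that there are exactly $j$ of them. Let $z^l$ be the starting point of the $l$th run, and let $z^J$ be the output.

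The point $z^l$ is a function of the seed and of $I_1,\dots,I_{l-1}$. For $m\ge l$, the center $c_m$ therefore fails to be hidden from $z^l$ with probability at most $1/d$. There are $J(J+1)/2=d/2$ pairs with $1\le l\le m\le J$. So, with probability at least $\frac12$, the center $c_m$ is hidden from $z^l$ for all these pairs.

On this event, Lemma 12, applied to the runs in turn, shows that the auxiliary execution coincides with the true execution on $F$. The true output is then $y=z^J$, and $c_J$ is hidden from it. Lemma 10 gives $\|y-\widetilde y\|\ge\rho/2$, which implies (25) for $R=4$.

Finally, some fixed choice of $I_1,\dots,I_J$ achieves probability at least $\frac12$ over the seed. By Lemma 9, the corresponding $F$ has the required properties. □

We now combine the two bounds. Let $\mathcal E_j(N)$ be the minimax expected error of schemes with $j$ runs and at most $N$ steps in total. The scheme may depend on the dimension. The worst case is taken over all $n$ and all continuous monotone $F:\mathbb R^n\to\mathbb R^n$ with a zero of norm at most $1$.

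**Theorem 14.** *For all $j\ge1$ and $N\ge2^{2^{j+4}}$,*
$$
2^{-19}N^{-1+2^{-j}}\le\mathcal E_j(N)\le640\,N^{-1+2^{-j}}. \tag{26}
$$
*Moreover, for $C\ge2560$ and $N\ge4$, the least $j$ with $\mathcal E_j(N)\le C/N$ satisfies*
$$
\log_2\log_2N-\log_2(19+\log_2C)\le j\le\log_2\log_2N. \tag{27}
$$

*Proof.* The lower bound in (26) follows from Theorem 13. The upper bound is Theorem 8 with $G=I$, $\gamma=1$, and $z^1=0$.

For $j=\lfloor\log_2\log_2N\rfloor$, Theorem 8 applies and $N^{2^{-j}}<4$. Thus $\mathcal E_j(N)\le2560/N$, which gives the right inequality in (27).

Conversely, suppose that $\mathcal E_j(N)\le C/N$. Either $\log_2N<16\cdot2^j$, or (26) applies and yields $N^{2^{-j}}\le2^{19}C$. In both cases $\log_2N\le2^j(19+\log_2C)$, which is the left inequality in (27). □

## 7. Concluding Remarks

We have determined, up to absolute constants, how the worst-case residual of the relaxed PPA depends on the number of restarts. In the range of Theorem 14, the optimal order with $j$ runs is $N^{-1+2^{-j}}$. Plain averages of consecutive iterates attain this order, and no other choice of restart points improves it. In particular, a method with worst-case residual $O(1/N)$ must depart from the relaxed step at least $\log_2\log_2N-O(1)$ times, and that many departures suffice.

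The upper bound applies to every instance of (2) with solvable subproblems, including ADMM. Algorithm A needs $N$ in advance, and the constants have not been optimized. The lower bound concerns general monotone mappings with a fixed identity proximal matrix, and the hard mapping depends on $j$ and $N$. We do not know whether the same lower bound holds within the class (3), or when $G$ may change between runs.
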